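\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1][Proof]{\par\smallskip\noindent{\em #1:} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{\bf Robust Moment Stability of Uncertain Linear Quantum Systems:\\
The Critical Orders Five, Six and Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

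\begin{document}
\maketitle

\begin{abstract}
This paper asks how many moments the quantum small gain condition controls. A linear open quantum system satisfying this condition is perturbed by a Hamiltonian whose gradient is sector bounded and whose second derivatives are all bounded. The corresponding classical system has bounded moments of every order. We show that robust stability of the quantum system ends at a critical order between four and eight, and that neither bound can be improved over all systems. The critical order is six if no nonzero real combination of the perturbation variables commutes with all of the coupling operators, and in particular for every single mode system. For perturbations depending on one quadrature, it is five, six or eight according to the values of two commutators. In these cases the critical moment is itself robustly stable, while an explicit, arbitrarily small potential makes every higher moment infinite in every stationary state.
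\end{abstract}

\section{Introduction}\label{sec:intro}

For a classical Lur'e system driven by additive white noise, a small gain condition gives much more than a bounded variance. The exponential of a small multiple of the quadratic Lyapunov function is again a Lyapunov function, so all moments are bounded. Using the dissipation theory of \cite{JG}, Petersen, Ugrinovskii and James \cite{PUJ} developed a small gain theory for linear quantum systems. Their non-quadratic perturbation Hamiltonians have a sector bounded first derivative and a bounded second derivative, and their conclusion concerns second moments. We ask which higher moments are controlled by hypotheses of this kind. The answer governs, for example, the probability lost when the photon number is truncated.

The work which followed \cite{PUJ} includes a Popov criterion \cite{JPU}, an application to Josephson junctions \cite{PJ} and a treatment of perturbations in Weyl form \cite{SVP}. These are all mean square results. Moments of arbitrary order are bounded in \cite{VP}, under further conditions in which the nonlinearity is evaluated at complex combinations of the system variables. For the Wigner--Fokker--Planck equation, \cite{AGG} constructs stationary states in polynomially weighted spaces. There, the smoothness and smallness required of the potential depend on the weight, and it is observed that the perturbation is unbounded for Gaussian weights. Fourth moments are bounded on finite time intervals for $C^2$ potentials in \cite{FM}. Power law tails caused by nonlinear dissipation are studied in \cite{Mok}, whereas the dissipation here is linear. We know of no earlier determination of the range of robustly stable moments.

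Our answer is simplest when the perturbation is a function of one quadrature $z$. Let $H_1$ be the nominal Hamiltonian and $L$ the vector of coupling operators. Under the small gain condition, the moment of order $r$ is robustly stable against sector bounded, globally Lipschitz forces if and only if
\[
r\le\begin{cases}
6 & \text{when } [z,L]\ne0,\\
8 & \text{when } [z,L]=0 \text{ and } [z,[z,H_1]]\ne0,\\
5 & \text{when } [z,L]=0 \text{ and } [z,[z,H_1]]=0.
\end{cases}
\]
Thus the higher moments up to this order require no extra gain margin, and no amount of margin gives more. For perturbations of several variables, with all second derivatives bounded, we show that the critical order lies in $[4,8]$ and equals six under a rank condition.

The stability proofs add lower order corrections to a Lyapunov operator, in the spirit of the normal form method \cite{Sha}. For order five, the correction is a weight of the kind used in Kato's local smoothing estimate \cite{Kato}. The converse uses a correlation function familiar from the theory of tunnelling in a dissipative environment \cite{IN}.

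Section~\ref{sec:systems} introduces the systems and the notion of stability. In Section~\ref{sec:decomp}, we split the perturbation into a smooth part and a bounded part. Section~\ref{sec:stab} gives the stability results and Section~\ref{sec:tails} constructs perturbations with heavy tailed stationary states. These results are combined in Section~\ref{sec:crit}. Section~\ref{sec:ex} contains an example exhibiting all three orders, and Section~\ref{sec:concl} concludes.

\section{Quantum Systems}\label{sec:systems}

Let $x=(q_1,\dots,q_n,p_1,\dots,p_n)^T$ be the quadratures of $n$ modes, acting on $L^2(\mathbb R^n)$. Thus
\[
[x_j,x_k]=i\Theta_{jk},\qquad
\Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad a_j=(q_j+ip_j)/\sqrt2 .
\]
Put $\Lambda=(x^Tx)^{1/2}\ge1$, and let $\cH^s$ be the Hilbert space with norm $\|\psi\|_s=\|\Lambda^s\psi\|$. Operator identities and inequalities are understood on the Schwartz space $\cS$. We write $\Op(a)$ for the Weyl quantization of a symbol $a(\xi)$, $\xi\in\mathbb R^{2n}$. The \emph{derivatives} of $\Op(a)$ are the operators $\Op(\partial^\alpha a)$. Up to constant factors, they are its iterated commutators with the entries of $x$.

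We consider open systems $(I,L,H)$ with vacuum inputs, where
\[
H=H_1+H_2,\qquad H_1=\tfrac12x^TMx,\qquad L=Nx .
\]
Here $M$ is real and symmetric and $N\in\mathbb C^{m\times2n}$. With $K=iH+\frac12L^\dagger L$, the generator is
\begin{equation}\label{gen}
\cG(X)=-K^*X-XK+\sum_lL_l^*XL_l .
\end{equation}
It satisfies the product rule
\begin{equation}\label{leib}
\cG(XY)=\cG(X)Y+X\cG(Y)+\sum_l[L_l^*,X][Y,L_l].
\end{equation}
When $H_2=0$, it acts on Weyl symbols as $(A\xi)^T\nabla+\frac12\tr(D\nabla^2)$, where
\[
A=\Theta\bigl(M+\im(N^\dagger N)\bigr),\qquad D=\Theta\re(N^\dagger N)\Theta^T .
\]
Direct substitution gives
\begin{equation}\label{real}
A\Theta+\Theta A^T=2\Theta\im(N^\dagger N)\Theta .
\end{equation}

\subsection{Perturbation Hamiltonians}

Let $z=Ex$, where $E\in\mathbb R^{d\times2n}$ has rank $d\ge1$, and put $B=\Theta E^T$. A \emph{function of $z$} is an operator $f(z)=\Op(f(E\xi))$ with $f$ a tempered distribution. Fix a basis of $(\ran B)^\perp\subset\mathbb R^{2n}$, and let $y_1,\dots,y_{2n-d}$ be the operators $u^Tx$ with $u$ in this basis. They commute with every function of $z$.

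Given $\gamma>0$, $\delta_1\ge0$ and $\delta_2>0$, let $\cW$ be the set of all $H_2=f(z)$, with $f$ real, such that
\begin{gather}
\sum_j\|(\partial_jf)(z)\psi\|^2\le\gamma^{-2}\sum_j\|z_j\psi\|^2+\delta_1\|\psi\|^2\qquad\forall\psi\in\cS,\label{sector}\\
\|(\partial_j\partial_kf)(z)\|^2\le\delta_2\qquad\forall j,k .\label{lip}
\end{gather}
For $d=1$, these conditions say that $f'(s)^2\le s^2/\gamma^2+\delta_1$ and that $f'$ has Lipschitz constant at most $\sqrt{\delta_2}$.

For $d=2$, the set $\cW$ corresponds to the set $\cW_4$ of \cite{PUJ} in the complex variable $(z_1+iz_2)/\sqrt2$, with three differences. We do not require a power series. We have symmetrized the sector bound; this is immaterial, since only its expectation in coherent states will be used. Finally, (\ref{lip}) is a full Lipschitz condition. It includes the mixed complex derivative, on which \cite{PUJ} imposes no bound.

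\begin{definition}\label{D1}
Let $r>0$. The uncertain system is \emph{robustly stable of order $r$} if, for each $H_2\in\cW$, there are constants $c_1,c_2,c_3>0$ such that
\begin{equation}\label{stable}
\tr(\Lambda^r\rho_t)\le c_1e^{-c_2t}\tr(\Lambda^r\rho_0)+c_3
\end{equation}
for all initial states $\rho_0$ and all $t\ge0$. Here $\rho_t$ is the state at time $t$. The \emph{critical order} $r_*$ is the supremum of such $r$.
\end{definition}

Order two is the robust mean square stability of \cite{PUJ}. By the \emph{small gain condition} we mean
\begin{equation}\label{sg}
A\text{ is Hurwitz},\qquad \|E(sI-A)^{-1}B\|_\infty<\gamma .
\end{equation}
Up to the normalization of $\gamma$, this is the condition of \cite[Theorem 3]{PUJ} in quadrature form. By the strict bounded real lemma \cite{ZDG}, it gives a real matrix $P>0$ such that
\begin{equation}\label{ric}
A^TP+PA+PBB^TP+\gamma^{-2}E^TE<0 .
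\end{equation}

\subsection{The Evolution of States}

We use \cite[Theorems 2.3, 2.5 and 4.1]{FM} in the following form. Suppose that $K:\cH^2\to\cH^0$ is bounded and that $\cG(\Lambda^{4j})\le C\Lambda^{4j}$ for an integer $j\ge1$. Then for $\psi_0\in\cH^{2j}$, the equation
\[
d\psi_t=-K\psi_t\,dt+\sum_lL_l\psi_t\,d\mathsf W_l,
\]
driven by independent Wiener processes, has a unique solution with $\mathbb E\|\psi_t\|_{2j}^2$ locally bounded. Also, $\mathbb E\|\psi_t\|^2$ is constant, and
\begin{equation}\label{ehr}
\mathbb E\ip{\psi_t}{V\psi_t}=\ip{\psi_0}{V\psi_0}+\int_0^t\mathbb E\ip{\psi_s}{\cG(V)\psi_s}\,ds
\end{equation}
for every symmetric $V$ which is bounded from $\cH^j$ to $\cH^0$.

Lemma~\ref{Lsplit} below shows that $H_2$ and $[H_2,\Lambda^2]$ are bounded from $\cH^2$ to $\cH^0$. Hence these hypotheses hold on $\cW$ with $j=1$. The formula $\rho_t=\mathbb E|\psi_t\rangle\langle\psi_t|$ extends to a semigroup $\cT_t$ of quantum channels. By Duhamel's formula, the semigroups of two Hamiltonians satisfy
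\begin{equation}\label{duh}
\|\cT_t\rho-\cT_t'\rho\|_{\rm tr}\le2t\|H-H'\|
\end{equation}
for every state $\rho$. A stationary state $\rho$ satisfies
\begin{equation}\label{stat}
\ip{K^*\chi'}{\rho\chi}+\ip{\chi'}{\rho K^*\chi}=\sum_l\ip{L_l^*\chi'}{\rho L_l^*\chi}\qquad\forall\chi,\chi'\in\cS .
\end{equation}
The set of states with $\tr(\Lambda^r\rho)\le C$ is compact in trace norm. Taking a limit point of time averages therefore gives the following \emph{averaging principle}: if $\limsup_{t\to\infty}\tr(\Lambda^r\rho_t)<\infty$ along one trajectory, then some stationary state has a finite moment of order $r$.

\section{Decomposition of the Perturbation Hamiltonian}\label{sec:decomp}

Let $S^s$ be the set of smooth symbols which, together with each of their derivatives, are $O((1+|\xi|)^s)$. Put $\cO^s=\Op(S^s)$. We need three standard facts of the Weyl calculus; see \cite[Chapters 4 and 8]{Zw}. Each holds with bounds in terms of finitely many seminorms.
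\begin{enumerate}
\item[(W1)] An operator in $\cO^s$ is bounded from $\cH^{t+s}$ to $\cH^t$ for every real $t$, and $\cO^s\cO^t\subset\cO^{s+t}$.
\item[(W2)] Suppose the derivatives of order $J$ of $a$ and $a'$ lie in $S^s$ and $S^t$ respectively. Then the Moyal expansion of $\Op(a)\Op(a')$, stopped before order $J$, has its remainder in $\cO^{s+t}$. For $J=1$, this remainder is $\Op(a)\Op(a')-\Op(aa')$.
\item[(W3)] A bounded operator whose derivatives of all orders are bounded lies in $\cO^0$ (Beals' theorem).
\end{enumerate}
Also, if an operator and its derivatives up to order $j$ are bounded, then it is bounded on $\cH^s$ for $|s|\le j$. This follows by commuting it with monomials in $x$, and then using duality and interpolation.

In this section and the next, $c$ and $C$ denote positive constants which may change from line to line but are uniform over $\cW$.

\begin{lemma}\label{Lsplit}
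Up to an additive constant, each $H_2\in\cW$ is a sum $\Op(F)+g$ of symmetric functions of $z$ with the following properties, all bounds being uniform over $\cW$.
\begin{enumerate}
\item[(i)] $F(0)=0$, $\nabla^2F\in S^0$ and $\Theta\nabla F=Bw$, where $|w(\xi)|^2\le\gamma^{-2}|E\xi|^2+C$.
\item[(ii)] The operator $g$ and its first and second derivatives are bounded.
\end{enumerate}
Moreover, let $g$ be any symmetric function of $z$ satisfying (ii), and let $\eta>0$. Then there is a symmetric function of $z$, $g_\eta\in\cO^0$, satisfying (ii) with the same bounds, such that $g-g_\eta$ and its first derivatives have norm at most $C\eta$. The seminorms of $g_\eta$ are bounded in terms of $\eta$ and $\|g\|$.
\end{lemma}

\pf
Translating a symbol conjugates the operator by a unitary. For an operator $X$, let $X_\eta$ be the average of its translates with respect to the centred Gaussian measure of covariance $\eta^2I/2$. This operation does not increase norms, commutes with differentiation and preserves functions of $z$. The symbol of $X_1$ at $\xi$ is the expectation of $X$ in the coherent state centred at $\xi$.

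Define $F$ by $\Op(F)=(H_2)_1$, and choose the additive constant so that $F(0)=0$. Then $\Theta\nabla F=Bw$, where $w(\xi)$ is the coherent state expectation of $(\nabla f)(z)$. The bound on $w$ follows from (\ref{sector}) and the Cauchy--Schwarz inequality. If $X$ is bounded, then all derivatives of $X_\eta$ are bounded, since they can be placed on the Gaussian density. Hence (\ref{lip}) and (W3) give $\nabla^2F\in S^0$.

Now put $g=H_2-(H_2)_1$ and apply Taylor's formula to the translates of $H_2$. The linear term averages to zero, and the remainder is bounded by (\ref{lip}). So $g$ is bounded. The mean value formula bounds its first derivatives, and (\ref{lip}) bounds its second derivatives directly. The claims about $g_\eta$ follow in the same way from the mean value formula and (W3).
\epf

The next lemma allows us to assume that $g$ is smooth, provided that our estimates use only two of its derivatives.

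\begin{lemma}\label{Llyap}
Let $r>0$. Suppose that for every pair $F,g$ satisfying (i) and (ii) with $g\in\cO^0$, there is a symmetric operator $V$, continuous on $\cS$, such that
\begin{equation}\label{lyap}
c\Lambda^r-C\le V\le C\Lambda^r,\qquad \cG(V)\le-c\Lambda^r+C .
\end{equation}
Suppose that the constants depend on $F,g$ only through the bounds in (i) and (ii). Then the system is robustly stable of every order in $(0,r]$, with constants uniform over $\cW$.
\end{lemma}

\pf
For $g\in\cO^0$, facts (W1) and (W2) give $\cG(\Lambda^{4j})\in\cO^{4j}$ for every $j$. Hence (\ref{ehr}) applies to $V$ when $\psi_0\in\cS$. Since (\ref{lyap}) implies $\cG(V)+cV\le C$, Gronwall's inequality gives (\ref{stable}) for these initial states. It extends to all initial states by density, linearity and the lower semicontinuity of $\rho\mapsto\tr(\Lambda^r\rho)$. For general $g$, apply this result to $g_\eta$ and let $\eta\to0$, using (\ref{duh}) and lower semicontinuity again.

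Now let $0<\theta<1$ and $X=\min(\Lambda^r,j)$. The operator Jensen inequality and the operator monotonicity of $s\mapsto s^\theta$ give
\[
\cT_t^*(X^\theta)\le(\cT_t^*X)^\theta\le(c_1e^{-c_2t}\Lambda^r+c_3)^\theta\le c_1^\theta e^{-\theta c_2t}\Lambda^{\theta r}+c_3^\theta .
\]
Letting $j\to\infty$ gives stability of order $\theta r$.
\epf

Until the end of Section~\ref{sec:stab}, we assume (\ref{sg}) and take $g\in\cO^0$. Write
\[
\cG=\cG_1+i[g,\cdot\,],\qquad v(\xi)=1+\xi^TP\xi,\qquad Q=\Op(v).
\]
Thus $\cG_1$ is the generator for the Hamiltonian $H_1+\Op(F)$. By (W2) with $J=2$,
\begin{equation}\label{G1}
\cG_1(\Op(a))-\Op\bigl((A\xi+Bw)^T\nabla a\bigr)\in\cO^s\qquad\text{whenever }\nabla^2a\in S^s .
\end{equation}
In particular, $\cG_1$ maps $\cO^s$ into $\cO^{s+1}$.

For a given order $r$, we call a quadratic form \emph{negligible} if, for each $\eta>0$, its modulus is at most $\eta\|\psi\|_{r/2}^2+C_\eta\|\psi\|^2$ with $C_\eta$ uniform. By interpolation, a form bounded by $C\|\psi\|_s\|\psi\|_{r/2}$ with $s<r/2$ is negligible. We write $\approx$ for equality up to a negligible form. Such forms change only the constants in (\ref{lyap}).

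\begin{lemma}\label{Lsmooth}
Let $r\ge2$ and let $V\in\Op(v^{r/2})+\cO^{r-2}$ be symmetric. Then (\ref{lyap}) holds with $\cG_1$ in place of $\cG$.
\end{lemma}

\pf
First suppose that $a\in S^r$ is real, $\nabla a\in S^{r-1}$ and $a\ge c|\xi|^r-C$. For large $C'$, the symbol $\beta=(a+C')^{1/2}$ satisfies $\beta\in S^{r/2}$, $\nabla\beta\in S^{r/2-1}$ and $1/\beta\in S^{-r/2}$. By (W2),
\[
\Op(\beta)^2-\Op(a+C')\in\cO^{r-2},\qquad \Op(1/\beta)\Op(\beta)-I\in\cO^{-1}.
\]
The second relation gives $\|\psi\|_{r/2}\le C\|\Op(\beta)\psi\|+C\|\psi\|_{r/2-1}$. The first then gives $\Op(a)\ge c\Lambda^r-C$.

Taking $a=v^{r/2}$ and using (W1), we obtain the bounds on $V$. Next, (\ref{ric}) and Lemma~\ref{Lsplit}(i) imply
\[
2\xi^TP(A\xi+Bw)\le\xi^T(A^TP+PA+PBB^TP)\xi+|w|^2\le-c|\xi|^2+C .
\]
Hence the first paragraph also applies to $a=-(A\xi+Bw)^T\nabla v^{r/2}$. By (\ref{G1}), $\cG_1(V)+\Op(a)$ lies in $\cO^{r-1}$ and is negligible.
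\epf

So the smooth part is compatible with moments of every order. We now isolate the term by which $g$ obstructs them.

\begin{lemma}\label{Lcomm}
Let $4\le r\le6$, $W=\Op(v^{r/2-2})$ and $V_r=QWQ$. Then Lemma~\ref{Lsmooth} applies to $V_r$, and
\begin{equation}\label{bad}
\ip{\psi}{i[g,V_r]\psi}\approx2\re\ip{h\psi}{WQ\psi},
\end{equation}
where $h$ is a fixed linear combination of the second derivatives of $g$. In particular, $\|h\|\le C$ and $h$ commutes with each $y_k$.
\end{lemma}

\pf
The first claim follows from (W2). Put $s=r/2-2\in[0,1]$. We have
\[
\ip{\psi}{i[g,V_r]\psi}=2\re\ip{i[g,Q]\psi}{WQ\psi}+\ip{Q\psi}{i[g,W]Q\psi}.
\]
Moving the factors $x_j$ to the right gives $i[g,Q]=\sum_jg^{(j)}x_j+h$, where each $g^{(j)}$ is a linear combination of first derivatives of $g$. These operators are bounded on $\cH^s$, so
\begin{equation}\label{first}
|\ip{g^{(j)}x_j\psi}{WQ\psi}|\le C\|x_j\psi\|_s\|WQ\psi\|_{-s}\le C\|\psi\|_{r/2-1}\|\psi\|_{r/2}.
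\end{equation}
It remains to treat $[g,W]$. The operator $g-g_\eta$ has norm at most $C\eta$ on $\cH^s$ and on $\cH^{-s}$. So it contributes at most $C\eta\|\psi\|_{r/2}^2$. By (W2), $Q[g_\eta,W]Q$ lies in $\cO^{r-1}$, with uniform bounds for each fixed $\eta$. Hence the term containing $[g,W]$ is negligible.
\epf

\section{Robust Moment Stability}\label{sec:stab}

\begin{theorem}\label{Tstab}
Suppose that the small gain condition (\ref{sg}) holds. Then the uncertain system is robustly stable, with constants uniform over $\cW$,
\begin{enumerate}
\item[(a)] of every order $r\le4$;
\item[(b)] of every order $r\le5$, if the matrix $[\,B\ \ AB\,]$ has rank $2d$;
\item[(c)] of every order $r\le6$, if $Nb\ne0$ for every nonzero real vector $b\in\ran B$;
\item[(d)] of every order $r\le8$, if $d=1$, $NB=0$ and $B^TMB\ne0$.
\end{enumerate}
\end{theorem}

Part (c) uses the following resolvent estimate.

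\begin{lemma}\label{Lres}
Under the hypothesis of (c), the operator $R=(K+y^Ty+1)^{-1}$ exists, and $R$ and $R^*$ are continuous on $\cS$. Also, $\|R\psi\|_{j+2}\le C\|\psi\|_j$ for $j=0,1,2$.
\end{lemma}

\pf
Let $\Gamma=1+y^Ty+\frac12L^\dagger L\ge1$. The quadratic part of its symbol vanishes only on $\ran B\cap\ker N=\{0\}$, so it is positive definite. Hence $\Gamma$ is an isomorphism from $\cH^{j+2}$ to $\cH^j$, and $\Gamma\ge c\Lambda^2$.

Put $K_s=\Gamma+isH$ for $|s|\le1$, so that $K_1=K+y^Ty+1$. Taking the real part of $\ip{\psi}{K_s\psi}$ gives $\|\psi\|_1\le C\|K_s\psi\|$. The commutators $[H,x_k]$ are bounded from $\cH^1$ to $\cH^0$, so
\[
\|K_s\psi\|^2=\|\Gamma\psi\|^2+s^2\|H\psi\|^2+s\ip{\psi}{i[\Gamma,H]\psi}\ge c\|\psi\|_2^2-C\|\psi\|_1^2 .
\]
Thus $\|\psi\|_2\le C\|K_s\psi\|$.

Apply this inequality to $X\psi$, where $X$ is a monomial of degree at most $j$. The commutator $[K_s,X]$ is bounded from $\cH^j$ to $\cH^0$, and its bound involves at most $j$ derivatives of $g$. Induction on $j$ gives $\|\psi\|_{j+2}\le C_j\|K_s\psi\|_j$, with $C_j$ uniform for $j\le2$. Since $K_0$ is invertible, the method of continuity shows that $K_{\pm1}:\cH^{j+2}\to\cH^j$ is invertible for every $j$.
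\epf

\pf[Proof of Theorem~\ref{Tstab}]
In each case, we construct the operator required by Lemma~\ref{Llyap}.

\smallskip
\emph{(a)} For $r=4$, we have $W=I$, and the right side of (\ref{bad}) is bounded by $C\|\psi\|\|\psi\|_2$. This is negligible, so $V=V_4$ suffices.

\smallskip
\emph{(b)} Let $r=5$. We add a term whose derivative absorbs (\ref{bad}). By the rank condition, there are real vectors $u_1,\dots,u_d$ such that $u_j^TB=0$ and the rows $u_j^TAB$ form the identity matrix. Put
\[
\pi_j=u_j^TAx,\qquad \phi_j=\arctan(u_j^Tx),\qquad \omega_j=\bigl(1+(u_j^Tx)^2\bigr)^{-1/2}.
\]
We use the same letters for these operators and their symbols. The $\pi_j$ and $y_k$ together form a basis of the linear forms in $x$. Define
\[
W_j=\tfrac12(\pi_j\phi_j+\phi_j\pi_j)\in\cO^1,\qquad Z=\sum_j\pi_j^2W_j\pi_j^2,\qquad
\mathcal N(\psi)^2=\sum_j\|\omega_j\pi_j^3\psi\|^2 .
\]
By (W2), the symbol of $Z$ is $\sum_j\pi_j^5\phi_j$ modulo $S^4$. Since $u_j^TB=0$, we have $(A\xi+Bw)^T\nabla\phi_j=\pi_j\omega_j^2$. Therefore (\ref{G1}) and (W2) give
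\begin{equation}\label{kato}
\cG_1(Z)-\sum_j\pi_j^3\omega_j^2\pi_j^3\in\cO^5 .
\end{equation}

As $g$ commutes with $\phi_j$, the commutator $[g,W_j]$ is bounded. Expand $i[g,Z]$ as in the proof of Lemma~\ref{Lcomm}, and use the estimate (\ref{first}) with $s=1/2$. It follows that both $i[g,Z]$ and $i[g,V_5]$ are, up to negligible forms, finite sums of forms $2\re\ip{h\psi}{T\psi}$. Here $T\in\cO^3$ is fixed and $h$ is a combination of second derivatives of $g$. We claim that
\begin{equation}\label{absorb}
|\ip{h\psi}{T\psi}|\le C\|\psi\|_1\bigl(\mathcal N(\psi)+\|\psi\|_2\bigr).
\end{equation}
To see this, multiply and divide the symbol of $T$ by $1+\sum_j\pi_j^4+\sum_ky_k^4$, which is comparable to $(1+|\xi|)^4$. By (W2), we obtain
\[
T=\sum_jT_j\pi_j^3+\sum_ky_kT_k'+T'',\qquad T_j\in\cO^0,\quad T_k',T''\in\cO^2 .
\]
Since $y_kh=hy_k$, the terms containing $T_k'$ and $T''$ contribute at most $C\|\psi\|_1\|\psi\|_2$. The operator $u_j^Tx$ commutes with $h$ and has a bounded commutator with $T_j^*$. Hence $\|\omega_j^{-1}T_j^*h\psi\|\le C\|\psi\|_1$, and (\ref{absorb}) follows.

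Now take $V=V_5-\varepsilon Z$ with $0<\varepsilon\le1$. Lemma~\ref{Lsmooth}, (\ref{kato}) and (\ref{absorb}) give
\[
\ip{\psi}{\cG(V)\psi}\le-(c-C\varepsilon)\|\psi\|_{5/2}^2-\varepsilon\mathcal N(\psi)^2+C\|\psi\|_1\mathcal N(\psi)+C\|\psi\|^2 .
\]
The sum of the two middle terms is at most $C\varepsilon^{-1}\|\psi\|_1^2$, which is negligible for fixed $\varepsilon$. As $Z\in\cO^5$, both parts of (\ref{lyap}) hold once $\varepsilon$ is small enough.

\smallskip
\emph{(c)} Let $r=6$, so that $W=Q$ and $V_6=Q^3$. This time we cancel (\ref{bad}). Put $Y=h^*Q^2R$. By Lemma~\ref{Lres}, $Y$ is uniformly bounded from $\cH^2$ to $\cH^0$. Since $RK=I-R(1+y^Ty)$, equation (\ref{gen}) gives
\begin{equation}\label{corr}
\cG(Y)+h^*Q^2=-K^*Y+\sum_lL_l^*YL_l+Y+\sum_k\bigl(y_kYy_k+[Y,y_k]y_k\bigr).
\end{equation}
Both $h^*$ and $H_2$ commute with $y_k$. So $\lambda_k=[K+y^Ty,y_k]$ is a fixed linear form in $x$, and
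\[
[Y,y_k]=h^*[Q^2,y_k]R-h^*Q^2R\lambda_kR
\]
is also uniformly bounded from $\cH^2$ to $\cH^0$. The quadratic form of the right side of (\ref{corr}) is therefore bounded by $C\|\psi\|_2^2+C\|\psi\|_1\|\psi\|_3$, and is negligible.

Let $V=Q^3+Y+Y^*$. Then $V\approx Q^3$, and (\ref{bad}) and (\ref{corr}) give $\cG(V)\approx\cG_1(Q^3)$. Hence (\ref{lyap}) follows from Lemma~\ref{Lsmooth}.

\smallskip
\emph{(d)} Let $r=8$. Put $\mu=B^TMB$ and $\pi=B^TMx/\mu$. The matrix $M-MBB^TM/\mu$ annihilates $B$, so $H_1-\mu\pi^2/2$ is a polynomial in the $y_k$. Since $d=1$, the operator $g$ commutes with $H_2$. Since $NB=0$, it also commutes with every $L_l$ and $L_l^*$. Hence
\begin{equation}\label{Gg}
\cG(g)=\tfrac{\mu}{2}\,i[\pi^2,g].
\end{equation}
A monomial of degree four in $\pi$ and the $y_k$ contains at least two factors $\pi$ or at least two factors from the $y_k$. Therefore
\[
Q^2=U\pi^2+\sum_{j,k}U_{jk}y_jy_k+U_0,
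\]
where $U$, $U_{jk}$ and $U_0$ are polynomials of degree at most two. Define $X=Q^2+(2/\mu)Ug$. By (\ref{leib}) and (\ref{Gg}), the term $U\,i[g,\pi^2]$ cancels from $\cG(X)$, leaving
\[
\cG(X)-\cG_1(Q^2)=i[g,U]\pi^2+\sum_{j,k}i[g,U_{jk}]y_jy_k+i[g,U_0]+\tfrac2\mu\,\cG(U)g .
\]
The commutator of $g$ with a quadratic polynomial is uniformly bounded from $\cH^1$ to $\cH^0$, and $g$ is uniformly bounded on $\cH^2$. Hence the right side is uniformly bounded from $\cH^3$ to $\cH^0$. The same is true of $X-Q^2$, $[X,L_l]$ and $[Q^2,L_l]$.

Let $V=X^*X$, so that $V\approx Q^4$. Since $\cG_1(Q^2)\in\cO^4$ by (\ref{G1}), the product rule gives
\[
\ip{\psi}{\cG(V)\psi}=2\re\ip{X\psi}{\cG(X)\psi}+\sum_l\|[X,L_l]\psi\|^2\approx\ip{\psi}{\cG_1(Q^4)\psi}.
\]
Applying Lemma~\ref{Lsmooth} to $Q^4$ completes the proof.
\epf

\section{Perturbations with Heavy Tailed Stationary States}\label{sec:tails}

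In this section, we assume only that $A$ is Hurwitz, and constants may depend on the perturbation and the state unless stated otherwise. Let $G_t=\int_0^te^{As}De^{A^Ts}ds$. The nominal system has a unique stationary state $\rho_\infty$. It is centred and Gaussian, with second moment matrix $\Sigma=G_\infty+i\Theta/2$. Since $\Sigma\ge0$ and $\Theta$ is invertible, we have $G_\infty>0$. Thus $(A,D^{1/2})$ is controllable and $G_t>0$ for every $t>0$.

\begin{lemma}\label{Lnear}
Let $g$ be a bounded symmetric function of $z$ with bounded first and second derivatives, and let $H_2=\varepsilon g$ with $0<\varepsilon\le1$. Then there are stationary states with finite second moments. As $\varepsilon\to0$, all such states converge uniformly to $\rho_\infty$ in trace norm.
\end{lemma}

\pf
These Hamiltonians lie in a single set $\cW$ whose parameter $\gamma$ may be taken large enough for (\ref{sg}) to hold. Theorem~\ref{Tstab}(a) and the averaging principle give existence. By (\ref{stable}), the states in question satisfy $\tr(\Lambda^2\rho)\le c_3$, so they lie in a fixed compact set. By (\ref{duh}), any limit point as $\varepsilon\to0$ is stationary for the nominal system and hence equals $\rho_\infty$.
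\epf

\subsection{Potentials Depending on One Quadrature}

For a nonzero vector $b\in\mathbb R^{2n}$, define
\begin{equation}\label{rb}
r(b)=\begin{cases}
6&\text{if }Nb\ne0,\\
8&\text{if }Nb=0\text{ and }b^TMb\ne0,\\
5&\text{if }Nb=0\text{ and }b^TMb=0 .
\end{cases}
\end{equation}
Fix a unit vector $\theta\in\mathbb R^d$. Put $\ell=E^T\theta$, $\zeta=\ell^Tx=\theta^Tz$ and $b=\Theta\ell=B\theta$. Then $[L,\zeta]=iNb$ and $[\zeta,[\zeta,H_1]]=-b^TMb$, so (\ref{rb}) agrees with the list in Section~\ref{sec:intro}. We use the same potential for all systems:
\begin{equation}\label{lac}
f_\varepsilon(s)=\sum_{j\ge1}\alpha_j\cos(k_js),\qquad k_j=2^{j!},\qquad \alpha_j=\varepsilon2^{-j}k_j^{-2},\qquad 0<\varepsilon\le1 .
\end{equation}
It is of class $C^2$, with $|f_\varepsilon|,|f_\varepsilon'|,|f_\varepsilon''|\le\varepsilon$ and $|f_\varepsilon'(s)|\le\varepsilon|s|$. Hence $f_\varepsilon(\zeta)\in\cW$ whenever $\varepsilon\le\min(1/\gamma,\sqrt{\delta_2})$, even if $\delta_1=0$. Note that $2^j$ and $k_{j-1}$ are $k_j^{o(1)}$, and that $\sum_{i>j}\alpha_i\le k_j^{-4}$.

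\begin{theorem}\label{Ttail}
Suppose that $A$ is Hurwitz, and let $H_2=f_\varepsilon(\zeta)$ with $\varepsilon>0$ sufficiently small. Then stationary states exist, and each of them satisfies $\tr(\Lambda^r\rho)=\infty$ for every $r>r(b)$. For these $r$, every trajectory satisfies $\limsup_{t\to\infty}\tr(\Lambda^r\rho_t)=\infty$.
\end{theorem}

The following picture motivates the proof. The term $k^{-2}\cos(k\zeta)$ exerts a tiny classical force, but as an operator it causes jumps of length about $k$. Their rate is $k^{-4}$ multiplied by the correlation time of $e^{ik\zeta}$. This time is $k^{-2}$ in the first case of (\ref{rb}) and $k^{-1}$ in the third. In the second case, the jump is off resonance by about $k^2$, which leaves a probability of order $k^{-8}$.

We first prepare for the first and third cases. Write $r(b)=4+\nu$, so that $\nu=2$ or $\nu=1$. The Heisenberg evolution of the nominal system has the form $x(t)=e^{At}x+\beta(t)$, where $\beta(t)$ is linear in the input fields; e.g., see \cite{JNP}. It satisfies
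\begin{equation}\label{two}
[x(t),x(s)^T]=ie^{A(t-s)}\Theta,\qquad t\ge s .
\end{equation}
In the vacuum, a real linear combination of entries of $\beta$, at any times, has the same Gaussian law as the corresponding combination for the classical process $\int_0^te^{A(t-s)}D^{1/2}d\mathsf W(s)$.

Put $\zeta(t)=\ell^Tx(t)$. For a bounded continuous real function $f$, let $U_f(t,s)$ be the unitary solution of
\[
\partial_tU_f(t,s)=-if(\zeta(t))U_f(t,s),\qquad U_f(s,s)=I,
\]
which is given by its Dyson series. Let $\Psi_\sigma$ be the tensor product of a purification of a state $\sigma$ with the field vacuum. This is the interaction picture for $H_2=f(\zeta)$. That is, the law of $u^Tx$ in $\cT_t\sigma$ is the law of $u^Tx(t)$ in $U_f(t,0)\Psi_\sigma$. The corresponding statement also holds if the perturbation is switched off at an intermediate time. For $0<\tau\le1$, define
\[
J_k(f,\sigma)=\Bigl\|\int_1^{1+\tau}U_f(s,0)^*\cos(k\zeta(s))\,U_f(s,0)\Psi_\sigma\,ds\Bigr\|^2 .
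\]

\begin{lemma}\label{Lrate}
Suppose that $r(b)=4+\nu$ with $\nu\in\{1,2\}$. For each sufficiently small $\tau$, there are $c,\varepsilon_0,k_0>0$ such that
\[
J_k(f,\sigma)\ge ck^{-\nu}
\]
whenever $k\ge k_0$, $\|\sigma-\rho_\infty\|_{\rm tr}\le\varepsilon_0$, and $f$ is a partial sum of (\ref{lac}) with $\varepsilon\le\varepsilon_0$.
\end{lemma}

\pf
The constants in this proof do not depend on $k$, $f$ or $\sigma$.

\emph{Step 1: the nominal stationary state.} In $\rho_\infty$, the expectation of $\zeta(s+t)\zeta(s)$ for $t\ge0$ is $\Upsilon(t)=\ell^Te^{At}\Sigma\ell$. The Lyapunov equation for $G_\infty$ and (\ref{real}) give
\[
A\Sigma+\Sigma A^T=\Theta N^\dagger N\Theta,\qquad \Upsilon'(0)=-\tfrac12\bigl(|Nb|^2+i\,b^TMb\bigr).
\]
If $\nu=1$, then $\Upsilon'(0)=0$ and $A\Sigma\ell=-\Sigma A^T\ell$, so $\Upsilon''(0)=-\ell^TAG_\infty A^T\ell<0$. In both cases, therefore,
\[
\Upsilon(t)=\Upsilon(0)-\kappa t^{2/\nu}+o(t^{2/\nu}),
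\]
where $\re\kappa>0$, and $\kappa$ is real if $\nu=1$. The Gaussian formula for products of Weyl operators gives
\[
J_k(0,\rho_\infty)=2\re\int_0^\tau(\tau-t)\,e^{-k^2\Upsilon(0)}\cosh\bigl(k^2\Upsilon(t)\bigr)\,dt .
\]
For small $\tau$, the integrand is bounded in modulus by $\exp(-ck^2t^{2/\nu})$. Substituting $t=k^{-\nu}s$ and using dominated convergence, we obtain
\begin{equation}\label{lim}
\lim_{k\to\infty}k^\nu J_k(0,\rho_\infty)=\tau\re\int_0^\infty\exp(-\kappa s^{2/\nu})\,ds>0 .
\end{equation}

\emph{Step 2: a bound for arbitrary states.} Let $1\le s'\le s\le1+\tau$ and $t=s-s'$. For small $\tau$, the vacuum variance of $\ell^T\beta(s)\pm\ell^T\beta(s')$ is at least $ct^{2/\nu}$. Indeed, for $\nu=2$, the noise entering after time $s'$ contributes $\ell^TG_t\ell=t|Nb|^2+O(t^2)$. For $\nu=1$, the noise entering before $s'$ contributes at least
\[
|G_1^{1/2}(e^{A^Tt}\pm I)\ell|^2\ge ct^2,
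\]
because $G_1>0$ and $A^T\ell\ne0$.

Consider a product, in any order, of $e^{\pm ik\zeta(s)}$, $e^{\pm ik\zeta(s')}$ and finitely many factors $e^{i\lambda_j\zeta(s_j)}$ with $s_j\in[0,2]$. Put $\lambda=\sum_j|\lambda_j|$. Up to a phase, this product is one Weyl operator. Its expectation over the field vacuum is thus a unitary system operator multiplied by a Gaussian factor. By the triangle inequality for standard deviations, this factor is at most
\[
\exp\Bigl(-\tfrac12\bigl(ck|s-s'|^{1/\nu}-C\lambda\bigr)_+^2\Bigr).
\]
This bound does not depend on the times $s_j$. Its integral over $s,s'\in[1,1+\tau]$ is at most
\begin{equation}\label{term}
Ck^{-\nu}(1+\lambda)^\nu\le Ck^{-\nu}\prod_j(1+|\lambda_j|)^2 .
\end{equation}

\emph{Step 3: summation.} With no additional factors, (\ref{term}) shows that $J_k(0,\sigma)$ is the expectation in $\sigma$ of an operator of norm at most $Ck^{-\nu}$. Hence
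\[
|J_k(0,\sigma)-J_k(0,\rho_\infty)|\le Ck^{-\nu}\|\sigma-\rho_\infty\|_{\rm tr}.
\]
Next, expand the four propagators in $J_k(f,\sigma)$ in their Dyson series, and expand $f$ in exponentials. Each propagator covers a time interval of length at most two, and $\sum_j\alpha_j(1+k_j)^2\le4\varepsilon$. So (\ref{term}) gives
\[
|J_k(f,\sigma)-J_k(0,\sigma)|\le Ck^{-\nu}(e^{32\varepsilon}-1).
\]
These two estimates and (\ref{lim}) prove the lemma.
\epf

\pf[Proof of Theorem~\ref{Ttail}]
Existence follows from Lemma~\ref{Lnear}. The assertion about trajectories follows from the assertion about stationary states by the averaging principle. Suppose, for a contradiction, that a stationary state $\rho$ has a finite moment of order $r>r(b)$. Choose a real vector $u$ with $u^Tb=1$. For large $j$, write $k=k_j$ and $f=f_\varepsilon$, and let $f_-$ be the sum of the first $j-1$ terms of (\ref{lac}). The constants below do not depend on $j$.

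\smallskip
\emph{The case $r(b)=8$.} The operator $\rho$ maps $\cH^0$ into $\cH^{r/2}$. Choose $\chi\in\cS$ such that $\psi=\rho\chi\ne0$. By (\ref{stat}),
\[
if(\zeta)\psi=-\bigl(iH_1+\tfrac12L^\dagger L\bigr)\psi-\rho K^*\chi+\sum_lL_l\rho L_l^*\chi\ \in\ \cH^{r/2-2}.
\]
Let $\Pi$ be the spectral projection for $|u^Tx|\ge k/4$. Then $\|\Pi f(\zeta)\psi\|\le Ck^{2-r/2}$.

The operator $e^{i\lambda\zeta}$ shifts the spectrum of $u^Tx$ by a distance $|\lambda|$. Since $\psi\in\cH^4$ and $k_{j-1}\le k/8$, it follows that
\[
\|\Pi f_-(\zeta)\psi\|\le Ck^{-4},\qquad \|(I-\Pi)\cos(k\zeta)\psi\|\le Ck^{-4}.
\]
Also, $\|\cos(k\zeta)\psi\|^2\to\|\psi\|^2/2$ by the Riemann--Lebesgue lemma. The terms of (\ref{lac}) after the $j$th have total norm at most $k^{-4}$. We conclude that $\alpha_j\le C(k^{2-r/2}+k^{-4})$. This is false for large $j$, since $\alpha_j=k^{-2-o(1)}$ and $r>8$.

\smallskip
\emph{The cases $r(b)=4+\nu$ with $\nu\in\{1,2\}$.} We may assume $r\le8$. Choose $\tau$ small enough for Lemma~\ref{Lrate} and such that $\frac12\le u^Te^{At}b\le2$ for $0\le t\le\tau$. By Lemma~\ref{Lnear}, for all sufficiently small $\varepsilon$, independently of $r$ and $\rho$, Lemma~\ref{Lrate} applies with $\sigma=\rho$.

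Put $t_1=1+\tau$, $\pi=u^Tx(t_1)$ and $\Psi=U_f(1,0)\Psi_\rho$. In $U_f(t_1,1)\Psi$, the operator $\pi$ has the law of $u^Tx$ in $\rho$. In $\Psi$, it has the law of $u^Te^{A\tau}x$ in $\rho$, convolved with a Gaussian. Both laws have finite moments of order $r$. Two applications of Duhamel's formula give
\begin{equation}\label{exp}
U_f(t_1,1)\Psi=U_{f_-}(t_1,1)\Psi-i\alpha_j\Phi+O(k^{-4}),
\end{equation}
where
\[
\Phi=\int_1^{t_1}U_{f_-}(t_1,s)\cos(k\zeta(s))\,U_{f_-}(s,1)\Psi\,ds .
\]

Let $\Pi$ now be the spectral projection for $|\pi|\ge k/4$. By (\ref{two}), for $1\le s\le t_1$, the operator $e^{i\lambda\zeta(s)}$ shifts the spectrum of $\pi$ by a distance between $|\lambda|/2$ and $2|\lambda|$. Expand $U_{f_-}(t_1,1)\Psi$ and $\Phi$ in powers of $f_-$. The terms with more than $\sqrt k$ factors $f_-$ have total norm at most $\sum_{i>\sqrt k}1/i!=O(k^{-4})$. In each other term, these factors shift $\pi$ by at most $2\sqrt k\,k_{j-1}\le k/8$, while the factor $\cos(k\zeta(s))$ in $\Phi$ shifts it by at least $k/2$. So only the component of $\Psi$ with $|\pi|\ge k/8$ contributes through these terms to $\Pi U_{f_-}(t_1,1)\Psi$ or to $(I-\Pi)\Phi$. Their coefficients have a bounded absolute sum. Hence
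\[
\|\Pi U_f(t_1,1)\Psi\|+\|\Pi U_{f_-}(t_1,1)\Psi\|+\|(I-\Pi)\Phi\|\le Ck^{-r/2}.
\]
Applying $\Pi$ to (\ref{exp}), we obtain $\alpha_j\|\Phi\|\le Ck^{-r/2}$.

On the other hand, $\|\Psi-U_{f_-}(1,0)\Psi_\rho\|\le\sup|f-f_-|\le k^{-2}$. Multiplying $\Phi$ by the unitary operator $U_{f_-}(t_1,0)^*$ and using Lemma~\ref{Lrate}, we find that
\[
\|\Phi\|\ge J_k(f_-,\rho)^{1/2}-k^{-2}\ge ck^{-\nu/2}.
\]
Thus $2^{-j}k^{-(4+\nu)/2}\le Ck^{-r/2}$ for all large $j$. This contradicts $r>4+\nu$.
\epf

Restricting $\cW$ to entire functions would not restore a uniform bound. The partial sums of (\ref{lac}) are trigonometric polynomials in $\cW$, and for $r>r(b)$ the moments of order $r$ of their stationary states tend to infinity. Otherwise, compactness and (\ref{duh}) would produce a stationary state excluded by Theorem~\ref{Ttail}.

\subsection{Perturbations Acting on Several Modes}

We next show that the order four in Theorem~\ref{Tstab}(a) cannot be increased without an additional hypothesis.

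\begin{theorem}\label{Tchain}
Let $n\ge2$, $z=x$, $L=a_n$ and $H_1=\sum_{j<n}(a_j^*a_{j+1}+a_{j+1}^*a_j)$. Then $A$ is Hurwitz. For all $\gamma>0$, $\delta_1\ge0$ and $\delta_2>0$, the system is not robustly stable of any order $r>4+4/(2n-1)$.
\end{theorem}

\pf
Let $\mathsf h$ be the adjacency matrix of the path on $n$ vertices, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$. The annihilation operators have drift matrix $-i\mathsf h-\frac12e_ne_n^T$. No eigenvector of $\mathsf h$ has a zero last entry, so this matrix and $A$ are Hurwitz.

We first construct, for each large integer $k$, a unit vector $\phi_k$ with exactly $k$ photons such that
\begin{equation}\label{quasi}
\|H_1\phi_k\|+\|a_n^*a_n\phi_k\|\le C/\tau,\qquad \tau=k^{-1/(2n-1)} .
\end{equation}
Let $\mathsf u(t)=e^{-it\mathsf h}e_1$ and $\Phi(t)=\mathsf u(t)^{\otimes k}$, so that $H_1\Phi=i\Phi'$. The last entry of $\mathsf u(t)$ is $O(t^{n-1})$. Since the path is bipartite, the function $\vartheta(t)=\ip{e_1}{\mathsf u(t)}=1-t^2/2+O(t^4)$ is real. For $s,t\in[0,\tau]$, put $\varrho=\overline{\mathsf u_n(s)}\,\mathsf u_n(t)$ and $\vartheta=\vartheta(t-s)$. Then $k|\varrho|\le C/\tau$, and
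\[
\ip{\Phi(s)}{\Phi(t)}=\vartheta^k,\qquad
\ip{a_n^*a_n\Phi(s)}{a_n^*a_n\Phi(t)}=k\varrho\vartheta^{k-1}+k(k-1)\varrho^2\vartheta^{k-2}.
\]
Let $\phi=\int_0^\tau(t/\tau)(1-t/\tau)\Phi(t)\,dt$. For small $t$, we have $e^{-t^2}\le\vartheta(t)\le e^{-t^2/4}$, and $\tau\sqrt k\to\infty$. Therefore
\[
\|\phi\|^2\ge c\tau k^{-1/2},\qquad \|a_n^*a_n\phi\|^2+\|H_1\phi\|^2\le C\tau^{-1}k^{-1/2},
\]
where the bound on $H_1\phi$ uses an integration by parts. Normalizing $\phi$ gives (\ref{quasi}).

Let $\Omega$ be the vacuum of the $n$ modes, so that $\rho_\infty=|\Omega\rangle\langle\Omega|$. With $k_j$ as in (\ref{lac}) and $j_0$ large, put
\[
H_2=\varepsilon\sum_{j\ge j_0}2^{-j}k_j^{-1}\bigl(|\phi_{k_j}\rangle\langle\Omega|+|\Omega\rangle\langle\phi_{k_j}|\bigr).
\]
Since $\|\phi_k\|_2=2k+n$, this operator and its first two derivatives have norm $O(\varepsilon)$. As $z^Tz\ge1$, it belongs to $\cW$ for small $\varepsilon$.

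If the system were robustly stable of order $r>4$, the averaging principle would give a stationary state $\rho$ with a finite moment of order $r$. By Lemma~\ref{Lnear}, $\ip{\Omega}{\rho\Omega}\ge1/2$ for small $\varepsilon$. Also, $\|\rho\chi\|\le Ck^{-r/4}\|\chi\|$ whenever $\chi$ has $k$ or $k+1$ photons. Take $k=k_j$, $\chi'=\phi_k$ and $\chi=\Omega$ in (\ref{stat}). We have $H_2\phi_k=\varepsilon2^{-j}k^{-1}\Omega$, while $H_1$ and $L^*L$ preserve the photon number. Moreover, (\ref{quasi}) gives $\|a_n^*\phi_k\|\le C/\tau$. It follows that
\[
\varepsilon2^{-j}k^{-1}\le C\tau^{-1}k^{-r/4}=Ck^{1/(2n-1)-r/4}.
\]
Letting $j\to\infty$ gives $r\le4+4/(2n-1)$.
\epf

\section{The Critical Order}\label{sec:crit}

\begin{theorem}\label{Tmain}
Consider the uncertain system with perturbation set $\cW$ defined by (\ref{sector}) and (\ref{lip}), where $\delta_2>0$. Suppose that the small gain condition (\ref{sg}) holds.
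\begin{enumerate}
\item[(a)] The critical order satisfies $4\le r_*\le8$. Over all such systems, its infimum is $4$ and its maximum is $8$.
\item[(b)] If $Nb\ne0$ for every nonzero real $b\in\ran B$, then the system is robustly stable of order $r$ if and only if $r\le6$. This hypothesis always holds when $n=1$.
\item[(c)] If $d=1$, then the system is robustly stable of order $r$ if and only if $r\le r(B)$, where $r(B)$ is given by (\ref{rb}).
\end{enumerate}
\end{theorem}

\pf
Theorem~\ref{Ttail} gives $r_*\le8$ and the necessity in (b) and (c). Theorem~\ref{Tstab}(a) gives $r_*\ge4$. Theorem~\ref{Tchain}, with $\gamma$ large enough for (\ref{sg}), identifies the infimum. The value $8$ occurs in Section~\ref{sec:ex}.

The sufficiency in (b) is Theorem~\ref{Tstab}(c). If $n=1$, then $\tr A<0$ forces the antisymmetric $2\times2$ matrix $\im(N^\dagger N)$ to be nonzero, and hence invertible. A real vector annihilated by $N$ is annihilated by this matrix, so it is zero.

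For the sufficiency in (c), the first two cases of (\ref{rb}) are Theorem~\ref{Tstab}(c) and (d). In the third case, $NB=0$, so (\ref{real}) gives $AB+\Theta A^TE^T=0$. If $AB=\lambda B$, then $A^TE^T=-\lambda E^T$. Both $\lambda$ and $-\lambda$ would be eigenvalues of the Hurwitz matrix $A$, which is impossible. Thus $[\,B\ \ AB\,]$ has rank two, and Theorem~\ref{Tstab}(b) applies.
\epf

The hypothesis of (b) holds for generic $N$ when $d\le2m$. In particular, it is generic for a perturbation depending on one complex variable, which is the non-quadratic setting of \cite{PUJ}. For these systems, the third moment of the photon number is robustly bounded and no higher one is.

\section{Illustrative Example}\label{sec:ex}

Consider two coupled cavities, with an uncertain potential acting on the first:
\[
H_1=\Delta\,a_1^*a_1+a_1^*a_2+a_2^*a_1,\qquad
L=\begin{bmatrix}\sqrt{\kappa_1}\,a_1\\ \sqrt{\kappa_2}\,a_2\end{bmatrix},\qquad z=q_1 .
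\]
Here $\Delta\in\mathbb R$, $\kappa_1\ge0$ and $\kappa_2>0$. As in the proof of Theorem~\ref{Tchain}, $A$ is Hurwitz, so (\ref{sg}) holds for large $\gamma$. We have $|NB|^2=\kappa_1/2$ and $B^TMB=\Delta$. Whenever (\ref{sg}) holds, Theorem~\ref{Tmain}(c) therefore gives
\[
r_*=6\ \text{ if }\kappa_1>0,\qquad
r_*=8\ \text{ if }\kappa_1=0,\ \Delta\ne0,\qquad
r_*=5\ \text{ if }\kappa_1=\Delta=0 .
\]
Thus adding an arbitrarily small loss to the first cavity lowers the critical order when $\Delta\ne0$ and raises it when $\Delta=0$.

When $\Delta=0$, the drifts of $q_1$ and $p_2$ are $p_2-\kappa_1q_1/2$ and $-q_1-\kappa_2p_2/2$. The perturbation does not enter these equations, so $E(sI-A)^{-1}B=0$ and (\ref{sg}) holds for every $\gamma$. Even with zero loop gain, the moments above order five or six fail to be robustly stable.

\section{Conclusions}\label{sec:concl}

For sector bounded Hamiltonian perturbations with bounded second derivatives, the small gain condition controls all moments up to order four and none beyond order eight. We have found the exact order for all perturbations of one quadrature, and for several variables when no nonzero real combination of them commutes with the coupling operators. In these cases, the order is fixed by commutation relations and does not depend on the size of the uncertainty. We have not given a formula for the remaining systems with $d\ge2$. We have also not determined whether the stability results remain true without the bound on the mixed derivative in (\ref{lip}).

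\end{document}
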